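\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textnormal{(\alph*)},leftmargin=2.2em}

\title{A randomized Polyak stepsize accelerates gradient descent\\under fourth-order and quadratic growth}
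\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davis and Drusvyatskiy~\cite{DD} observed that gradient descent with the Polyak stepsize stalls on convex functions with fourth-order growth. The known guarantees for this stepsize are no better than those of a constant step. We determine the rate when each Polyak step is multiplied by an independent uniform number from $(0,2)$. It is the rate of Nesterov's accelerated method, although the iteration has no momentum, no memory, and nothing to tune. Under fourth-order growth, the best function gap after $k$ steps is almost surely at most $k^{-4+o(1)}$, in place of $k^{-2}$, and the exponent is sharp. At a nondegenerate minimizer with condition number $\kappa$, the asymptotic contraction factor is $1-\Omega(\kappa^{-1/2})$, with a constant independent of the dimension. For quadratics and generic starting points, it equals $1-(\frac23+o(1))\kappa^{-1/2}$ as $\kappa\to\infty$, whatever the rest of the spectrum.
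\end{abstract}

\section{Introduction}

The recent papers~\cite{DDJ,DD} prove nearly-linear convergence under fourth-order growth for methods that accompany each Polyak step $\eta=(f(x)-f_\star)/\norm{\nabla f(x)}^2$ by many short steps. The short steps require tuning, but the experiments in both papers suggest that they cannot be dropped: used alone, the Polyak stepsize reaches a plateau. Neither paper determines how fast it does converge. The available theory~\cite{HazanKakade,HeEtAl} gives only the rates of a constant stepsize, namely a gap $O(k^{-2})$ under fourth-order growth and a contraction factor $1-\Omega(1/\kappa)$ under quadratic growth. Slow trajectories do exist. On $\frac12(\mu x_1^2+x_2^2)$ with $0<\mu<1/3$, there are points at which the Polyak stepsize equals $2/(1+\mu)$, and from such a point it keeps this value forever.

We show that the picture changes when each step is multiplied by an independent uniform number from $(0,2)$, the classical range of relaxation factors~\cite{Polyak69}. Under the assumptions of~\cite{DD}, the best gap is then at most $k^{-4+o(1)}$ (Theorem~\ref{thm:quartic}). This is the exponent of restarted accelerated methods~\cite{NemNes,RouletdAspremont}. It is attained for every nonzero singular Hessian, so the randomized method also has a plateau, but a much lower one than the known bounds suggest. At a nondegenerate minimizer, $\kappa$ is replaced by $\sqrt\kappa$ (Theorem~\ref{thm:quadratic}). For ill-conditioned quadratics, the convergence exponent is asymptotically one third of the Chebyshev exponent $2/\sqrt\kappa$.

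The mechanism is visible on $f(v,u)=\frac12v^2+u^4$. Put $z=v/(\sqrt2\,u^2)$. To leading order, the Polyak stepsize and the resulting update are
\[
\eta=\frac{1+z^2}{2z^2},\qquad z^+=\frac12\Bigl(z-\frac1z\Bigr).
\]
This is Newton's method for the equation $z^2+1=0$, a classical chaotic map. It preserves the Cauchy distribution, as do its relaxations by a factor in $(0,2)$~\cite{Letac}. If $z$ is Cauchy, then $1/\eta$ follows an arcsine law, which is the limiting distribution of Chebyshev nodes. Thus the Polyak rule samples Chebyshev stepsizes without knowing the spectrum. In particular, the step of size $u^{-2}$ that is needed to contract $u$ arrives about once every $1/|u|$ iterations.

In higher dimensions, a long step requires all the stiff eigencomponents to be small at once, and one might expect the effect to disappear. It survives because the arcsine law has constant logarithmic potential on its support. While the top eigencomponent generates the stepsizes, the logarithms of all the others have zero drift. Under fourth-order growth, we use this to make them all small at a subpolynomial cost in probability. Here we rely on the observation of~\cite{DD} that convexity removes the cubic coupling between the range and the null space of the Hessian. Under quadratic growth, we compute the first correction to the drift and find that it is negative for every intermediate eigenvalue. The dynamics then collapses onto the two extreme eigenspaces.

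\paragraph{Related work.}
Akaike~\cite{Akaike} and Forsythe~\cite{Forsythe} proved that steepest descent with exact line search collapses onto the extreme eigenspaces, where it zigzags. That relaxing the step gives a large speedup has long been seen numerically. See~\cite{RaydanSvaiter} for random relaxation, and~\cite{HaycroftEtAl,DoelAscher} for the connection with chaos. Theorem~\ref{thm:quadratic} is an analogue of Akaike's theorem for random under-relaxation (Remark~\ref{rem:cauchy}). We know of no earlier proof of an accelerated rate for either relaxed rule.

For the Polyak stepsize, He et al.~\cite{HeEtAl} show that the unaccelerated rates are tight and that rounding errors can dislodge the worst-case trajectories. Accelerated guarantees have been obtained by adding momentum~\cite{BarreEtAl}. A different damping of the Polyak step is used in~\cite{CaporaliEtAl} to find flat minima.

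Chebyshev stepsizes go back to Young~\cite{Young}. Arcsine stepsizes accelerate gradient descent on quadratics~\cite{PronzatoZhigljavsky,Kalousek} and on separable functions~\cite{APrandom}, and the use of constant potential in this context comes from these works. They impose the arcsine law by design, using given or estimated spectral bounds. A separate literature concerns worst-case, finite-time guarantees over all smooth convex functions. There the silver rate~\cite{APsilver} is optimal for predetermined schedules~\cite{JeongHong} and can be beaten by adaptive ones~\cite{BreaksSilver}. Our results concern a fixed function and long times. The passage from stationary laws to trajectories in Section~\ref{sec:quadratic} uses methods from random matrix products~\cite{FurstenbergKifer} and stochastic persistence~\cite{BenaimSchreiber}.

\section{Setup, algorithm, and main theorems}

We place the minimizer at the origin and normalize $f_\star=0$.

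\begin{assumption}\label{ass:main}
The function $f$ is convex and $C^1$ on a neighborhood of a closed ball $\mathbb B\subset\R^d$ centered at the origin. It vanishes at the origin and is positive elsewhere in $\mathbb B$. It is $C^2$ near the origin, with $H:=\nabla^2f(0)\ne0$.
\end{assumption}

The ball may be arbitrarily large. As in~\cite{DD}, let $P$ and $Q$ be the orthogonal projections onto the range $\mathsf P$ and the null space $\mathsf Q$ of $H$, and write $v=Px$ and $u=Qx$. Let $\lambda_1<\dots<\lambda_m$ be the distinct positive eigenvalues of $H$. The component of a vector $x$ in the $i$th eigenspace is denoted by $x^i$.

\begin{algorithm}[ht]
\caption{Randomized Polyak}\label{alg:main}
\begin{algorithmic}[1]
\Require initial point $x_0\in\mathbb B\setminus\{0\}$
\For{$k=0,1,2,\dots$}
\State draw $\gamma_k$ uniformly from $(0,1)$, independently of the past
\State $x_{k+1}\gets x_k-2\gamma_k\dfrac{f(x_k)}{\norm{\nabla f(x_k)}^2}\nabla f(x_k)$
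\EndFor
\end{algorithmic}
\end{algorithm}

Almost surely no iterate equals the origin, so the iteration is well defined.

\begin{theorem}[Fourth-order growth]\label{thm:quartic}
Suppose that Assumption~\ref{ass:main} holds and that $H$ is singular. Suppose also that, near the origin, $f$ is $C^4$ and $f(x)\ge m_0\norm{x}^4$ for some $m_0>0$.
\begin{enumerate}
\item For every $\delta>0$, Algorithm~\ref{alg:main} finds a point with $f(x_k)\le\varepsilon$ in $O(\varepsilon^{-1/4-\delta})$ expected iterations, uniformly in $x_0$. Almost surely,
\begin{equation}\label{eq:quartic-rate}
\norm{x_k}\le k^{-1+o(1)}\qquad\text{and}\qquad\min_{j\le k}f(x_j)\le k^{-4+o(1)}.
\end{equation}
\item If $f(x)=\frac12\ip{Hx}{x}+\norm{Qx}^4$ and both $Px_0$ and $Qx_0$ are nonzero, then almost surely both bounds in \eqref{eq:quartic-rate} hold with equality.
\end{enumerate}
\end{theorem}

\begin{theorem}[Quadratic growth]\label{thm:quadratic}
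There are absolute constants $c,\kappa_1>0$ and a function
\[
\rho(\kappa)=\tfrac23\kappa^{-1/2}+O(\kappa^{-3/4})
\]
with the following properties. Suppose that Assumption~\ref{ass:main} holds and that $H$ is nonsingular, with condition number $\kappa=\lambda_m/\lambda_1$.
\begin{enumerate}
\item For every $x_0$, almost surely $\limsup_{k\to\infty}\frac1k\log\norm{x_k}\le-c/\sqrt\kappa$.
\item If $f$ is quadratic, $\kappa\ge\kappa_1$, and $x_0^1,x_0^m\ne0$, then almost surely
\[
\lim_{k\to\infty}\tfrac1k\log\norm{x_k}=-\rho(\kappa),\qquad\text{and}\qquad\norm{x_k^i}/\norm{x_k}\to0\quad\text{for }1<i<m.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Unknown optimal value]\label{rem:cauchy}
For a quadratic, the substitution $\tilde x=H^{1/2}x$ turns the exact line search stepsize into twice the Polyak stepsize. Hence Theorem~\ref{thm:quadratic} also holds, on quadratics, for steepest descent with each exact step multiplied by a uniform number from $(0,1)$. This method does not use $f_\star$.
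\end{remark}

\begin{remark}[Scope]
The constant in Theorem~\ref{thm:quartic} depends on $f$ and $\delta$, and we do not bound the transient in Theorem~\ref{thm:quadratic}. Under fourth-order growth, the tuned methods of~\cite{DDJ,DD} remain faster. Our proofs use the randomness. Whether the deterministic rule $\gamma_k\equiv\frac12$ has the same rates, up to constants, from almost every starting point is left open.
\end{remark}

\section{Basic estimates}

The first lemma keeps the iterates in $\mathbb B$. The other three describe a scalar Markov chain to which both theorems will be reduced.

\begin{lemma}[Distance]\label{lem:distance}
Every step of Algorithm~\ref{alg:main} satisfies
\[
\norm{x^+}^2\le\norm{x}^2-4\gamma(1-\gamma)\frac{f(x)^2}{\norm{\nabla f(x)}^2}.
\]
The expected time to reach any fixed ball around the origin is bounded uniformly in $x_0$, and $x_k\to0$ almost surely.
\end{lemma}

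\begin{proof}
Expand the square and use $\ip{\nabla f(x)}{x}\ge f(x)$. On $\mathbb B$ with a ball around the origin removed, $f/\norm{\nabla f}$ is bounded below, and so is the expected decrease.
\end{proof}

For $\mu\in[0,1)$, consider the chain on $(0,\infty)$ given by
\begin{equation}\label{eq:chain}
a=\frac{\mu+Z^2}{1+Z^2},\qquad\eta=\frac\gamma a,\qquad y=Z\,\frac{1-\eta}{1-\mu\eta},\qquad Z^+=|y|.
\end{equation}
For $\mu>0$, this is Algorithm~\ref{alg:main} on $\frac12(\mu x_1^2+x_2^2)$, in the variable $Z=|x_2|/(\sqrt\mu\,|x_1|)$. Since $\eta=(Z-y)/(Z-\mu y)$, the variable $y$ has density
\[
\frac{(1-\mu)Z(\mu+Z^2)}{(1+Z^2)(Z-\mu y)^2}\qquad\text{on }(-1/Z,Z).
\]
In particular, $y$ is uniform when $\mu=0$. From every state, $Z^+$ has positive density on $(0,1)$, so two nonzero invariant measures cannot be mutually singular. The positive and negative parts of a finite invariant signed measure are invariant, so such a measure has one sign. Consequently there is at most one stationary law, and it is ergodic.

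Pass to the variable $s=Z^2/(1+Z^2)$, so that $a=\mu+(1-\mu)s$, and write $Z_s=\sqrt{s/(1-s)}$. Let $\omega(ds)=ds/(\pi\sqrt{s(1-s)})$ be the arcsine law on $(0,1)$. If $s$ has density $h$ relative to $\omega$, then the next state has density
\begin{equation}\label{eq:transfer}
T_\mu h(s')=\frac1{2(1-s')}\Bigl[\int_{s'}^1k_-h\,ds+\int_0^{1-s'}k_+h\,ds\Bigr],\qquad
k_\pm=\frac{(1-\mu)(\mu+Z_s^2)}{(Z_s\pm\mu Z_{s'})^2}.
\end{equation}
A step multiplies an eigencomponent with eigenvalue $\lambda$ by $1-\eta\lambda$. Taking expectations in the stationary chain, define
\begin{equation}\label{eq:Lambda}
U(\lambda):=\E\log|1-\lambda/a|,\qquad
\Lambda(\lambda):=\E\log|1-\eta\lambda|=\frac1\lambda\int_0^\lambda U(t)\,dt.
\end{equation}
We use the classical formula for the potential of the arcsine law~\cite{SaffTotik}:
\begin{equation}\label{eq:green}
\int\log|1-\lambda/a|\,d\omega=G(\lambda)-G(0),
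\end{equation}
where $G=0$ on $[\mu,1]$ and $G(\lambda)=\operatorname{arccosh}\bigl|\frac{1+\mu-2\lambda}{1-\mu}\bigr|$ elsewhere.

\begin{lemma}[Zero drift]\label{lem:zero}
For $\mu=0$, the stationary law is $\omega$. Moreover, $\Lambda(\lambda)=0$ for $0<\lambda\le1$ and $\Lambda(\lambda)>0$ for $\lambda>1$.
\end{lemma}

\begin{proof}
Here $k_\pm=1$, so $T_01=1$. Apply \eqref{eq:Lambda} and \eqref{eq:green}, noting that $G(0)=0$.
\end{proof}

In the rest of this section, $\mu>0$ is small and all constants are absolute. Define
\[
w(t):=\min\{(\mu/t)^{3/4},(\mu/t)^{1/8}\},\qquad
W(s):=\begin{cases}\mu^{3/4}s^{-1/8},&s\le1/2,\\ w(1-s),&s>1/2.\end{cases}
\]
Note that $\int W\,d\omega=O(\sqrt\mu)$, and that $W(t)\le w(t)$ for $t\le1/2$.

\begin{lemma}[Stationary law]\label{lem:stationary}
For all small $\mu>0$, the chain has a stationary law proportional to $(1+\phi)\,\omega$, where $|\phi|\le CW$.
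\end{lemma}

\begin{proof}
We work with the norm $\norm{\phi}_W:=\sup|\phi|/W$.

\smallskip
\noindent\emph{Inverting $I-T_0$.}
Suppose that $\norm{e}_W\le1$ and $\int e\,d\omega=0$. Write $\tilde e(t)=\frac12(e(t)+e(1-t))$, and set
\[
J(t):=\sqrt{t(1-t)}\int_0^t\frac{\tilde e(\sigma)\,d\sigma}{\sqrt{\sigma(1-\sigma)}},\qquad
\cS e(s):=e(s)-\frac{J(s)}{1-s}.
\]
The integral vanishes at $t=1/2$, and $J(1-t)=-J(t)$. The symmetrization of $\cS e$ is therefore
\[
\tilde e(t)+\tfrac12J(t)\Bigl(\frac1t-\frac1{1-t}\Bigr)=J'(t).
\]
By \eqref{eq:transfer}, $T_0\cS e(s)=J(1-s)/(1-s)$, and hence $(I-T_0)\cS e=e$.

For $t\le1/2$ we have $|\tilde e(t)|\le w(t)$. Estimate $J(t)$ by integrating over $[0,t]$ when $t\le\mu$, and over $[t,1/2]$ when $t>\mu$. Both cases give $|J(t)|\le Ctw(t)$. Since $tw(t)\le\mu^{3/4}$, it follows that $\norm{\cS e}_W\le C$.

\smallskip
\noindent\emph{Estimating $\cD:=T_\mu-T_0$.}
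On the respective domains of integration,
\[
|k_--1|\le\frac{C\mu}s,\qquad
|k_+-1|\le\mu+\frac\mu{Z_s^2+\mu^2Z_{s'}^2}+\min\Bigl\{1,\frac{2\mu Z_{s'}}{Z_s}\Bigr\}.
\]
Let $|\cD|$ be the operator \eqref{eq:transfer} with $|k_\pm-1|$ in place of $k_\pm$, and let $\beta\in\{0,\frac18\}$. For $s'\le1/2$,
\[
|\cD|[s^{-\beta}](s')\le C\mu\int_{s'}^1s^{-9/8}\,ds+C\mu\int_0^1s^{-1/8}\Bigl(\frac1{s+\mu^2s'}+\frac1{\sqrt s}\Bigr)ds\le CW(s').
\]
For $s'=1-t>1/2$, put $b=\mu/t$ and substitute $s=t\sigma$ in the second integral of \eqref{eq:transfer}. This gives
\[
|\cD|[s^{-\beta}](s')\le Ct^{-\beta}\Bigl(\mu+\int_0^1\sigma^{-1/8}\Bigl[\frac b{\sigma+b^2}+\min\Bigl\{1,\frac b{\sqrt\sigma}\Bigr\}\Bigr]d\sigma\Bigr)\le Ct^{-\beta}\min\{1,b^{3/4}\}.
\]
Together these show $|\cD|1\le CW$ and $|\cD|[\mu^{3/4}s^{-1/8}]\le C\mu^{5/8}W$. Finally, let $W_+$ be the restriction of $W$ to $s>1/2$. There $|k_\pm-1|\le C\mu$. Since $\int_0^tw\le4tw(t)$, we get $|\cD|W_+\le C\mu T_0W_+\le C\mu W$. Thus
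\[
\norm{\cD1}_W\le C,\qquad\norm{\cD\phi}_W\le C\mu^{5/8}\norm{\phi}_W.
\]

\smallskip
\noindent\emph{Conclusion.}
Both $T_\mu$ and $T_0$ preserve integrals against $\omega$, so the range of $\cD$ consists of functions of mean zero. For small $\mu$, the map $\phi\mapsto\cS\cD(1+\phi)$ is a contraction. Its fixed point satisfies $\norm{\phi}_W\le C$ and $T_\mu(1+\phi)=1+\phi$. The invariant measure $(1+\phi)\omega$ has total mass $1+O(\sqrt\mu)>0$, so it is nonnegative.
\end{proof}

\begin{lemma}[Intermediate eigenvalues decay faster]\label{lem:exponents}
There is an absolute constant $\kappa_0\ge5$ such that the following hold for $0<\mu\le1/\kappa_0$.
\begin{enumerate}
\item $\Lambda(\mu)=\Lambda(1)=-\frac23\sqrt\mu+O(\mu^{3/4})$, and this number is at most $-\frac12\sqrt\mu$.
\item $\Lambda(\lambda)<\Lambda(\mu)$ for $\mu<\lambda<1$.
\item $\Lambda(\lambda)>\Lambda(\mu)$ for $\lambda>1$.
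\end{enumerate}
\end{lemma}

\begin{proof}
Put $\chi:=\int\phi\,d\omega=O(\sqrt\mu)$. We compute $U$ and $\Lambda$ with the unnormalized measure $(1+\phi)\omega$. This multiplies them by $1+\chi$, which affects neither the signs nor the expansion in (a). For $\lambda\in[0,1]$, set $\Delta:=1-\lambda+\mu$. We first show that
\begin{equation}\label{eq:error}
\int\Bigl(\Bigl|\log\frac{|a-\lambda|}\Delta\Bigr|+|\log a|\Bigr)W\,d\omega\le C\mu^{3/4}\Delta^{-1/4}.
\end{equation}
On $s\le1/2$ we have $W\,d\omega\le C\mu^{3/4}s^{-5/8}ds$. By H\"older's inequality, this region contributes at most $C\mu^{3/4}(1+|\log\Delta|)$.

For $s=1-t>1/2$, we have $W\,d\omega\le Cw(t)t^{-1/2}dt$ and $a-\lambda=\Delta-\mu-(1-\mu)t$. The term $|\log a|\le Ct$ contributes $O(\mu^{3/4})$. If $\Delta\ge4\mu$ and $t\le\Delta/4$, the other term is at most $2(\mu+t)/\Delta$. It contributes $O(\mu^{3/2}/\Delta+\mu^{3/4}\Delta^{-1/4})$, as required. In all remaining cases, substitute $t=\Delta\sigma$. The contribution is at most
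\[
C\mu^{3/4}\Delta^{-1/4}\sup_{0\le\theta\le1}\int_0^\infty\min\{\sigma^{-5/4},\sigma^{-5/8}\}\,\bigl|\log|\theta-(1-\mu)\sigma|\bigr|\,d\sigma,
\]
and the supremum is bounded. This proves \eqref{eq:error}.

Combining \eqref{eq:green}, \eqref{eq:error}, and Lemma~\ref{lem:stationary}, we obtain, uniformly on $[0,1]$,
\[
U(\lambda)=2\sqrt{(\mu-\lambda)_+}-2\sqrt\mu+\chi\log\Delta+O(\mu^{3/4}\Delta^{-1/4}).
\]
Averaging over $[0,\mu]$ and over $[0,1]$ gives
\[
\Lambda(\mu)=-\tfrac23\sqrt\mu+O(\mu^{3/4}),\qquad\Lambda(1)=-2\sqrt\mu-\chi+O(\mu^{3/4}).
\]
The variable $\log Z$ is integrable, so stationarity and \eqref{eq:chain} force $\Lambda(1)=\Lambda(\mu)$. This proves (a). It also determines $\chi=-\frac43\sqrt\mu+O(\mu^{3/4})$. Therefore, for $\lambda\in[\mu,1]$,
\[
F(\lambda):=U(\lambda)-\Lambda(\mu)=\tfrac43\sqrt\mu\,\bigl(\log(1/\Delta)-1+O((\mu/\Delta)^{1/4})\bigr).
\]
For small $\mu$, the function $F$ is negative on $[\mu,\frac12]$. It is positive on $[\frac34,1]$, because the error is $o(1)$ when $\Delta\ge\sqrt\mu$ and is dominated by the logarithm otherwise. By \eqref{eq:Lambda} and (a),
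\[
\lambda\bigl(\Lambda(\lambda)-\Lambda(\mu)\bigr)=\int_\mu^\lambda F=-\int_\lambda^1F.
\]
This proves (b) outside $[\frac12,\frac34]$. On that interval, the integral equals $\frac43\sqrt\mu\,((1-\lambda)\log(1-\lambda)+o(1))<0$. For (c), note that $F(1)>0$ and that $U$ increases on $[1,\infty)$, since $a\le1$.
\end{proof}

\section{Proof under fourth-order growth}\label{sec:quartic}

\begin{proof}[Proof of Theorem~\ref{thm:quartic}]
Fix $\delta>0$. Constants may now depend on $f$ and $\delta$. Suppose that the algorithm is at a point of small norm $r$. All later iterates have norm at most $r$. Steps 0--4 prepare the following claim, which is proved in Step 5.

\smallskip
\noindent\emph{Claim:} There is $q<1$ such that, with probability at least $cr^{1+4m\delta}$, the norm drops below $qr$ within $C\log(1/r)$ iterations.

\smallskip
\noindent\emph{Step 0: the rescaled iteration.}
By~\cite[Lemma 3.1(b)]{DD}, convexity implies $\nabla^3f(0)[u,u]=0$ for every $u\in\mathsf Q$. Taylor expansion of the gradient, followed by integration from $u$ to $u+v$, gives for $\norm{x}\le r$
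\begin{equation}\label{eq:taylor}
\begin{aligned}
\nabla f(x)&=Hv+O(r^3+r\norm v),\\
f(x)&=f(u)+\tfrac12\ip{Hv}v+O(r^3\norm v+r\norm v^2),
\end{aligned}
\end{equation}
and $f(u)=\Theta(\norm u^4)$. For $u\ne0$, set $z(x):=H^{1/2}v/\sqrt{2f(u)}$. Define the \emph{model iteration} on $\mathsf P\setminus\{0\}$ by
\[
\Psi(z,\gamma):=(I-\eta H)z,\qquad\eta=\gamma\,\frac{1+\norm z^2}{\ip{Hz}z}.
\]
If $z(x)$ lies in a fixed compact subset of $\mathsf P\setminus\{0\}$, then $\norm v=\Theta(\norm x^2)$. By \eqref{eq:taylor}, applied with $\norm x$ in place of $r$, the true stepsize is $\eta+O(\norm x)$. Hence $v^+=(I-\eta H)v+O(\norm x^3)$ and $u^+=u+O(\norm x^3)$. Uniformly on that compact set,
\begin{equation}\label{eq:model}
z(x^+)=\Psi(z(x),\gamma)+O(r).
\end{equation}

\smallskip
\noindent\emph{Step 1: favorable fluctuations are cheap.}
Fix $j$, and run the model from a point $z_0$ of the $j$th eigenspace with $\norm{z_0}\in[\frac14,1]$. Write $Z_k=\norm{z_k}$ and $M_i=\prod_{k<N}|1-\eta_k\lambda_i|$. We show that there are $N$, $K$, and $D\ge3$, independent of $z_0$, for which the following event has probability at least $e^{-\delta D}$:
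\begin{equation}\label{eq:block}
Z_k\in[1/K,K]\ \ (k\le N),\quad Z_N\in[\tfrac12,\tfrac34],\quad M_i\le e^{-D}\ \ (i<j),\quad M_i\ge e^D\ \ (i>j).
\end{equation}
Scale $H$ so that $\lambda_j=1$. Then $Z_k$ is the chain \eqref{eq:chain} with $\mu=0$, and $1-\eta\lambda=1-\lambda+\lambda y/Z$.

For $\tau\in(0,\frac12)$, tilt each step by multiplying the density of $y$ by $1-\tau\operatorname{sign}(y)$ on the interval $|y|<\min\{Z,1/Z\}$. This does not change the law of the chain $Z_k$. Replacing a positive $y$ by $-y$ strictly decreases $|1-\lambda+\lambda y/Z|$ when $\lambda<1$, and strictly increases it when $\lambda>1$. By Lemma~\ref{lem:zero}, there is thus $b>0$, independent of $\tau$, such that the tilted stationary mean of $\log|1-\eta\lambda_i|$ is at most $-2b\tau$ for $i<j$ and at least $2b\tau$ for $i>j$. The log-likelihood ratio of one step has tilted mean at most $\tau^2$.

Fix $\tau\le\delta b/3$ and put $D=b\tau N$. By the ergodic theorem, with tilted probability tending to one as $N\to\infty$, the bounds on $M_i$ hold and the total log-likelihood ratio is at most $2\tau^2N$. The convergence is uniform in $Z_0\in[\frac14,1]$. Indeed, the first summands are bounded in $L^1$, and the density of $Z_1$ relative to the stationary law is bounded by an absolute constant.

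The same density bound holds for every $Z_k$ with $k\ge1$. So $Z_{N-1}$ lies in a fixed compact subset of $(0,\infty)$ with probability at least $\frac12$. It follows that $\Prob(Z_N\in[\frac12,\frac34])\ge c_0$ for an absolute $c_0>0$. Take $N$ large and then $K$ large. With tilted probability at least $c_0/2$, both \eqref{eq:block} and the likelihood bound hold. The true probability of \eqref{eq:block} is at least $\frac{c_0}2e^{-2\tau^2N}\ge e^{-3\tau^2N}\ge e^{-\delta D}$.

\smallskip
\noindent\emph{Step 2: shrinking the other eigencomponents.}
For a small $\sigma\in(0,1)$, define
\[
\cA_j:=\{z:\ \norm{z^j}\in[\tfrac14,1],\ \norm{z^i}\le\sigma\text{ for }i\ne j\}.
\]
Suppose that $z=z(x)\in\cA_j$. Call the next $N$ draws a \emph{good block} if they realize \eqref{eq:block} for the model started at $z^j$. During a good block, \eqref{eq:model} and the local Lipschitz continuity of $\Psi$ keep the true trajectory within $O(\sigma+r)$ of this model trajectory. Its endpoint $\hat z$ therefore satisfies $\hat z^i=\hat M_iz^i+O(r)$, with $|\hat M_i|=M_i+O(\sigma+r)$.

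Fix $\sigma$ small enough for all $j$, and recall that $e^{D/2}\ge4$. There is then $K_1\ge1$ such that, for small $r$, we have $\norm{\hat z}\le2$, $\norm{\hat z^j}\in[\frac14,1]$, and
\begin{align*}
\norm{\hat z^i}&\le\max\{e^{-D/2}\norm{z^i},K_1r\}&&\text{if }i<j,\\
\norm{\hat z^i}&\ge e^{D/2}\norm{z^i}&&\text{if }i>j\text{ and }\norm{z^i}\ge K_1r.
\end{align*}
Put $n=\lceil2D^{-1}\log(1/r)\rceil$, and follow good blocks as long as their endpoints stay in $\cA_j$. Only a component $i>j$ can cause an exit. If none occurs in $n$ blocks, all components $i<j$ are at most $K_1r$. If some component $i>j$ exceeds $K_1r$ at that time, an exit occurs within $n$ further blocks. Thus, with probability at least $e^{-2n\delta D}\ge cr^{4\delta}$, within $O(\log(1/r))$ iterations we reach a state of one of two kinds:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\norm{z^j}\in[\frac14,1]$, and $\norm{z^i}\le K_1r$ for all $i\ne j$;
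\item $\norm z\le2$, and $\norm{z^i}\ge\sigma$ for some $i>j$.
\end{enumerate}

\smallskip
\noindent\emph{Step 3: selecting an eigenspace.}
Suppose that $z(x)$ lies in a fixed compact subset of $\{z^i\ne0\}$. We show that, for small $r$, the algorithm enters $\cA_i$ in a bounded number of steps with probability bounded below. By \eqref{eq:model}, continuity, and compactness, it suffices to find from each such point a finite model path that avoids the origin and ends in the interior of $\cA_i$.

The stepsize $1/(2\lambda_m)$ is always available. Repeat it until $z$ is so small that every stepsize up to $1/\lambda_1$ remains available for the next $m-1$ steps. Then use the stepsizes $1/\lambda_l$ for $l\ne i$. The result is a nonzero point of the $i$th eigenspace, of norm $Z<1$ if we began small enough. One more step, with $y=-\frac12\in(-1/Z,Z)$, completes the path.

\smallskip
\noindent\emph{Step 4: entering the range of the model.}
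Call an iterate \emph{ready} if $\norm x\le r/2$ or $\norm v\le K_2r^3$, where $K_2$ is a large constant. We find constants $c_1\le1$ and $K_3\ge3$ with the following property. With probability at least $\frac18$, within $O(\log(1/r))$ steps some iterate is ready or lies in the annulus
\begin{equation}\label{eq:annulus}
c_1r^2\le\norm v\le K_3r^2.
\end{equation}
Observe that $v^+$ is uniform on a segment that starts at $v$ and has length $2f\norm{P\nabla f}/\norm{\nabla f}^2$.

Suppose first that $x$ is not ready and $\norm v\le r^2$. By \eqref{eq:taylor}, both $\norm{P\nabla f}$ and $\norm{\nabla f}$ are comparable to $\norm v$. The segment then has length at least $4c_1r^2$ for a suitable $c_1$, so $\norm{v^+}\ge c_1r^2$ with probability at least $\frac12$.

Suppose next that $\norm v>K_3r^2$. By \eqref{eq:taylor},
\[
v^+=v-\gamma\frac{\ip{Hv}v}{\norm{Hv}^2}Hv+O\bigl((K_3^{-2}+r)\norm v\bigr).
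\]
The main term has squared norm $\norm v^2-\gamma(2-\gamma)\ip{Hv}v^2/\norm{Hv}^2$. For large $K_3$ and small $r$, we deduce $\E\norm{v^+}^2\le(1-c)\norm v^2$. So the first time $T$ at which $\norm{v_T}\le K_3r^2$ satisfies
\begin{equation}\label{eq:return}
\Prob(T>k)\le r^{-2}(1-c)^k.
\end{equation}
A segment that starts outside the annulus and meets the inner ball has length at least $2r^2$ in the annulus, and at most $2r^2$ in the inner ball. Hence $v_T$ lies in the annulus with probability at least $\frac12$. Together with \eqref{eq:return}, this proves the assertion.

\smallskip
\noindent\emph{Step 5: contraction and complexity.}
At an iterate that satisfies \eqref{eq:annulus} and is not ready, $z(x)$ lies in a fixed compact subset of $\mathsf P\setminus\{0\}$. Apply Step 3 to its largest component, and then apply Step 2. After outcome (ii), repeat both steps with the larger index $i$. This ends in at most $m$ rounds, so we reach outcome (i) with probability at least $cr^{4m\delta}$.

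Now set $\gamma_*=\norm{z^j}^2/(1+\norm{z^j}^2)\in[\frac1{17},\frac12]$, so that $\Psi(z^j,\gamma_*)=0$. With probability $2r$, the next draw is within $r$ of $\gamma_*$. Then $z(x^+)=O(r)$, and $x^+$ is ready if $K_2$ was chosen large enough.

At a ready point with $\norm x>r/2$, we have $f(x)=\Omega(r^4)$ and $\norm{\nabla f(x)}=O(r^3)$. This is the regime detected by the trigger in~\cite{DD}. By Lemma~\ref{lem:distance}, any draw in $[\frac14,\frac34]$ now brings the norm below $qr$, for a fixed $q\in(\frac12,1)$. The Claim follows.

Apply the Claim repeatedly and sum over geometrically decreasing radii, using Lemma~\ref{lem:distance} for the initial phase. The expected time to reach norm $r$ is $O(r^{-1-4m\delta}\log(1/r))$. By \eqref{eq:return}, another $O(\log(1/r))$ expected steps give $\norm v\le K_3r^2$, and hence $f=O(r^4)$. As $\delta$ was arbitrary, this proves the bound in expectation. Markov's inequality and the Borel--Cantelli lemma along $\varepsilon=2^{-l}$ give the second bound in \eqref{eq:quartic-rate}. The first follows from fourth-order growth and the monotonicity of $\norm{x_k}$.

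\smallskip
\noindent\emph{Step 6: sharpness.}
Let $f$ and $x_0$ be as in (b), and write $t=\norm u$. Almost surely, $u_k$ and $v_k$ never vanish. We have
\[
u^+=(1-4\eta t^2)u,\qquad\eta=\gamma\,\frac{\ip{Hv}v+2t^4}{\norm{Hv}^2+16t^6}.
\]
Once $t$ is small, $4\eta t^2\le\frac34$. From then on, $t/4\le t^+\le t$ and
\begin{equation}\label{eq:increment}
0\le\frac1{t^+}-\frac1t\le16\eta t\le C\Bigl(t+\frac{t^5}{\norm v^2+t^6}\Bigr).
\end{equation}
The vector $v^+$ is uniform on a segment of length at least $c\min\{t^2,\norm v/t^2\}$, as one checks separately for $\norm v\ge t^3$ and $\norm v\le t^3$. So the conditional probability that $\norm{v^+}\le\min\{t^4,\norm v\}$ is $O(t^2)$. By (a), $\sum_kt_k^2<\infty$. The conditional Borel--Cantelli lemma shows that eventually $\norm{v_{k+1}}>\min\{t_k^4,\norm{v_k}\}$. Since $v_k\to0$ and $t_k$ decreases, it follows that $\norm{v_k}\ge t_k^4$ for all large $k$.

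Whenever $t_k$ is small and $\norm{v_k}\ge t_k^4$, the segment has length at least $ct_k^2$, and
\[
\E\Bigl[\frac{t_{k+1}^5}{\norm{v_{k+1}}^2+t_{k+1}^6}\Bigm|x_k\Bigr]\le\frac C{t_k^2}\int_\R\frac{t_k^5\,ds}{s^2+t_k^6}\le C.
\]
Thus the increments \eqref{eq:increment} eventually coincide with nonnegative random variables $\xi_k$ of bounded mean. For each $\delta>0$, the sum $\sum_kk^{-1-\delta}\xi_k$ is almost surely finite, so $1/t_k=O(k^{1+\delta})$. The inequalities $\norm{x_k}\ge t_k$ and $f(x_k)\ge t_k^4$ complete the proof.
\end{proof}

\section{Proof under quadratic growth}\label{sec:quadratic}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
For $\kappa\ge\kappa_0$, define $\rho(\kappa):=-\Lambda(\mu)$ with $\mu=1/\kappa$, as in Lemma~\ref{lem:exponents}. We first classify the stationary laws for the quadratic $\frac12\ip{Hx}x$, and then pass to trajectories.

\smallskip
\noindent\emph{Step 0: the chain of spectral weights.}
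Set $p_i:=\lambda_i\norm{x^i}^2/\ip{Hx}x$ and $a(p):=\sum_i\lambda_ip_i$. For the quadratic, the stepsize is $\gamma/a(p)$, and
\[
p_i^+=\frac{p_i(1-\gamma\lambda_i/a)^2}{q(p,\gamma)},\qquad
q(p,\gamma):=\sum_ip_i(1-\gamma\lambda_i/a)^2=\frac{\ip{Hx^+}{x^+}}{\ip{Hx}x}.
\]
We have $q\le\kappa^2$, and Jensen's inequality gives $q\ge(1-\gamma)^2$. So $p$ is a Markov chain on the simplex whose transition operator $\cM$ preserves continuous functions. On the interior of an edge, it is the chain \eqref{eq:chain}, up to scaling the eigenvalues. Put
\[
\psi(t):=\int_0^1\log|1-\gamma t|\,d\gamma=(1-1/t)\log|1-t|-1.
\]
This function is continuous and is positive for $t\ge5$. On $(0,1]$, it is strictly decreasing and at most $-t/2$. The mean increments of $\frac12\log\ip{Hx}x$ and $\frac12\log p_i$ are the continuous functions
\[
\ell(p):=\tfrac12\E\log q(p,\gamma),\qquad b_i(p):=\psi(\lambda_i/a(p))-\ell(p).
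\]
These increments have a finite exponential moment, uniformly in $p$. We write $\nu(F)$ for $\int F\,d\nu$.

\smallskip
\noindent\emph{Step 1: a crude bound for ergodic laws.}
Let $\nu$ be an ergodic stationary law. The set $S=\{i:p_i>0\}$ is almost surely preserved by the chain, so it is constant under $\nu$. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues with indices in $S$, and put $\kappa_S=\lambda_+/\lambda_-$. We use the subscripts $\pm$ for these two indices.

For $i\in S$, the ratio $\frac1{2k}\log p_i$ at time $k$ tends to $\nu(b_i)$ by the ergodic theorem. By stationarity, it also tends to zero in probability. Hence $\nu(b_i)=0$ for $i\in S$. In particular,
\begin{equation}\label{eq:crude}
\nu(\ell)=\int\psi(\lambda_-/a)\,d\nu\le-\frac1{2\kappa_S}.
\end{equation}

\smallskip
\noindent\emph{Step 2: if $\kappa_S\ge\kappa_0$, then $S$ has two elements.}
Suppose instead that the set $I$ of intermediate indices in $S$ is nonempty. Work on the face of the simplex spanned by $S$, and let $\mathcal E$ be the closed edge joining its two extreme vertices. The ergodic laws on $\mathcal E$ are the two point masses at the vertices and the law from Lemma~\ref{lem:stationary}. For $i\in I$, consider
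\[
F_i:=b_i-A(b_-+b_+).
\]
Under the third law, $b_\pm$ have mean zero, and $F_i$ has negative mean by Lemma~\ref{lem:exponents}(b). At the two vertices, $b_-+b_+$ equals $\psi(\kappa_S)-\psi(1)$ and $\psi(1/\kappa_S)-\psi(1)$, both of which are positive. So, for large $A>0$, each $F_i$ has negative mean under every stationary law on $\mathcal E$.

It follows that $\sum_{k<n}\cM^kF_i<0$ on $\mathcal E$ for all large $n$. Otherwise, a weak limit of mean occupation measures would be a stationary law on $\mathcal E$ under which $F_i$ has nonnegative mean. Fix one $n$ that works for all $i\in I$. By continuity, the $n$-step increment of
\[
L_i:=\log p_i-A\log(p_-p_+)
\]
has mean at most $-c'<0$ from all points near $\mathcal E$. By the exponential moment bound, $\cM^ne^{\theta L_i}\le(1-c'\theta+C\theta^2)e^{\theta L_i}$ at such points, for small $\theta>0$. Fix $\theta$ so that this factor is less than one.

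Put $V:=\sum_{i\in I}e^{\theta L_i}$. Since $V\ge\sum_{i\in I}p_i^\theta$, small values of $V$ occur only near $\mathcal E$. So there is $V_0>0$ such that $\cM^nV<V$ wherever $0<V<V_0$. The bounded function $\bar V=\min\{V,V_0\}$ then satisfies $\cM^n\bar V\le\bar V$, with strict inequality on that set. As $\nu$ is stationary and $V>0$ almost surely, we conclude that $\nu(V<V_0)=0$.

However, the set $\{V<V_0\}$ is reached with positive probability from every interior point of the face. To see this, repeat the stepsize $1/(2\lambda_+)$ until $p$ is very close to the vertex of $\lambda_-$. Then $a(p)$ stays close to $\lambda_-$ while we apply the stepsizes $1/\lambda_i$ for $i\in I$, so all of them are available. This path ends with $p_\pm>0$ and $V=0$. An open set of nearby draws gives $V<V_0$. Stationarity now implies $\nu(V<V_0)>0$, a contradiction.

Thus $\nu(\ell)=-\rho(\kappa_S)\le-1/(2\sqrt{\kappa_S})$ when $\kappa_S\ge\kappa_0$. For smaller $\kappa_S$, we use \eqref{eq:crude}. By ergodic decomposition, every stationary law satisfies
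\begin{equation}\label{eq:all}
\nu(\ell)\le-c/\sqrt\kappa,\qquad c:=1/(2\sqrt{\kappa_0}).
\end{equation}

\smallskip
\noindent\emph{Step 3: proof of (a).}
Let $f$ be general, and let $p^{(k)}$ be the weight vector of $x_k$. By Lemma~\ref{lem:distance}, $x_k\to0$. Uniformly in $\gamma$,
\[
x^+=(I-\gamma H/a(p))x+o(\norm x).
\]
Since $q\ge(1-\gamma)^2$, we get $\E[F(p^{(k+1)})\mid x_k]-\cM F(p^{(k)})\to0$ for every continuous $F$. Apply the strong law for martingale differences to a countable dense family of such functions. It shows that, almost surely, every weak limit of the empirical measures $\frac1k\sum_{j<k}\delta_{p^{(j)}}$ is stationary for $\cM$.

For any $\tau>0$, the ratio $\ip{Hx_{k+1}}{x_{k+1}}/\ip{Hx_k}{x_k}$ is eventually at most $q(p^{(k)},\gamma_k)+\tau$. The strong law and \eqref{eq:all} yield
\[
\limsup_{k\to\infty}\frac1k\log\norm{x_k}\le-\frac c{\sqrt\kappa}+\frac12\int_0^1\log\Bigl(1+\frac\tau{(1-\gamma)^2}\Bigr)d\gamma.
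\]
Letting $\tau\to0$ proves (a).

\smallskip
\noindent\emph{Step 4: proof of (b).}
Put $\kappa_1:=5\kappa_0$, and let $\bar\nu$ be a weak limit of the empirical measures. The weights $p_1$ and $p_m$ start positive and never exceed one. The strong law therefore gives $\bar\nu(b_1)\le0$ and $\bar\nu(b_m)\le0$.

Consider an ergodic component $\nu$ of $\bar\nu$. If $1\in S$, then $\nu(b_1)=0$. If $1\notin S$, then $\lambda_1<\lambda_-\le a$, and the monotonicity of $\psi$ gives $\nu(b_1)>0$. So almost every component has $1\in S$.

Among these components, $\nu(b_m)=0$ if $m\in S$, and $\nu(b_m)>0$ otherwise. For $\kappa_S\ge\kappa_0$, the strict inequality follows from Step 2 and Lemma~\ref{lem:exponents}(c). For $\kappa_S<\kappa_0$, it follows from $\lambda_m/a\ge5$ and \eqref{eq:crude}. So almost every component has $1,m\in S$.

By Step 2, $\bar\nu$ is the law of Lemma~\ref{lem:stationary} on the edge $\{1,m\}$. The empirical measures therefore converge to it, and $\frac1k\log\norm{x_k}\to\bar\nu(\ell)=-\rho(\kappa)$. For $1<i<m$, Lemma~\ref{lem:exponents}(b) gives $\bar\nu(b_i)<0$, so $p_i^{(k)}\to0$.
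\end{proof}

\begin{thebibliography}{99}\small

\bibitem{DD} D. Davis and D. Drusvyatskiy. A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity. arXiv:2604.13393, 2026.

\bibitem{DDJ} D. Davis, D. Drusvyatskiy, and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. \emph{Math. Program.}, 2025.

\bibitem{HazanKakade} E. Hazan and S. Kakade. Revisiting the Polyak step size. arXiv:1905.00313, 2019.

\bibitem{HeEtAl} C. He, W. Gao, B. Jiang, M. Udell, and S. Zhang. New results on the Polyak stepsize: tight convergence analysis and universal function classes. Preprint, 2025.

\bibitem{Polyak69} B. T. Polyak. Minimization of unsmooth functionals. \emph{USSR Comput. Math. Math. Phys.}, 9(3):14--29, 1969.

\bibitem{NemNes} A. S. Nemirovskii and Yu. E. Nesterov. Optimal methods of smooth convex minimization. \emph{USSR Comput. Math. Math. Phys.}, 25(2):21--30, 1985.

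\bibitem{RouletdAspremont} V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. \emph{SIAM J. Optim.}, 30(1):262--289, 2020.

\bibitem{Letac} G. Letac. Which functions preserve Cauchy laws? \emph{Proc. Amer. Math. Soc.}, 67:277--286, 1977.

\bibitem{Akaike} H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. \emph{Ann. Inst. Statist. Math.}, 11:1--16, 1959.

\bibitem{Forsythe} G. E. Forsythe. On the asymptotic directions of the $s$-dimensional optimum gradient method. \emph{Numer. Math.}, 11:57--76, 1968.

\bibitem{RaydanSvaiter} M. Raydan and B. F. Svaiter. Relaxed steepest descent and Cauchy--Barzilai--Borwein method. \emph{Comput. Optim. Appl.}, 21:155--167, 2002.

\bibitem{HaycroftEtAl} R. Haycroft, L. Pronzato, H. P. Wynn, and A. Zhigljavsky. Studying convergence of gradient algorithms via optimal experimental design theory. In \emph{Optimal Design and Related Areas in Optimization and Statistics}. Springer, 2009.

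\bibitem{DoelAscher} K. van den Doel and U. Ascher. The chaotic nature of faster gradient descent methods. \emph{J. Sci. Comput.}, 51:560--581, 2012.

\bibitem{BarreEtAl} M. Barr\'e, A. Taylor, and A. d'Aspremont. Complexity guarantees for Polyak steps with momentum. In \emph{Conference on Learning Theory}, 2020.

\bibitem{CaporaliEtAl} F. Caporali, J. M. Altschuler, and B. Hanin. A new algorithmic approach for finding flat minima: critically damped Polyak stepsizes. arXiv:2611.26475, 2026.

\bibitem{Young} D. Young. On Richardson's method for solving linear systems with positive definite matrices. \emph{J. Math. Phys.}, 32:243--255, 1953.

\bibitem{PronzatoZhigljavsky} L. Pronzato and A. Zhigljavsky. Gradient algorithms for quadratic optimization with fast convergence rates. \emph{Comput. Optim. Appl.}, 50:597--617, 2011.

\bibitem{Kalousek} Z. Kalousek. Steepest descent method with random step lengths. \emph{Found. Comput. Math.}, 17:359--422, 2017.

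\bibitem{APrandom} J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790, 2024.

\bibitem{APsilver} J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging I: multi-step descent and the silver stepsize schedule. \emph{J. ACM}, 72(2), 2025.

\bibitem{JeongHong} Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

\bibitem{BreaksSilver} Adaptive gradient descent breaks the silver rate. arXiv:2612.38130, 2026.

\bibitem{FurstenbergKifer} H. Furstenberg and Y. Kifer. Random matrix products and measures on projective spaces. \emph{Israel J. Math.}, 46:12--32, 1983.

\bibitem{BenaimSchreiber} M. Bena\"im and S. J. Schreiber. Persistence and extinction for stochastic ecological models with internal and external variables. \emph{J. Math. Biol.}, 79:393--431, 2019.

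\bibitem{SaffTotik} E. B. Saff and V. Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.

\end{thebibliography}
\end{document}
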